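# A Short Proof of Robust Matrix Sensing in the Semi-Random Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix sensing asks for a rank-$r$ matrix $X^*$, with at most $d$ rows and columns, given $n$ linear measurements of it. In the semi-random model, only a hidden reweighting of the measurements satisfies the Restricted Isometry Property (RIP). Gao and Cheng [GC23] gave an efficient algorithm for this model that computes new weights before every gradient step.

We give a short proof of their recovery guarantee that computes no weights. The algorithm is the classical projected subgradient method for the nuclear norm. Its analysis consists of a variance computation, a perturbation inequality, and the expansion of a square. The key observation is that the time bound of [GC23] is always large enough to pay for Gaussian elimination on the entire input, after which extra measurements do no harm. The result is deterministic and needs no bound on the sensing matrices. For Gaussian design, it lowers the running time from $\widetilde O(nd^{\omega+1}r\log\frac1\epsilon)$ to $O(nd^{2\omega-2}+\frac{nd^3}{r}\log\frac d\epsilon)$.

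## 1 Introduction

Matrix sensing is a basic model of learning a low-rank matrix from few observations [RFP10]. The input consists of sensing matrices $A_1,\dots,A_n\in\mathbb R^{d_1\times d_2}$ and the vector $b=\mathcal A[X^*]:=(\langle A_i,X^*\rangle)_{i=1}^n$. The goal is to find $X^*$, which has rank at most $r$. Most guarantees assume **RIP**, which says that $\mathcal A$ roughly preserves the norms of low-rank matrices.

In the **semi-random** model of Gao and Cheng [GC23], an adversary mixes an RIP family with arbitrarily many other sensing matrices, whose measurements are all truthful. This can destroy RIP and mislead non-convex methods. As [GC23] note, it does not affect the correctness of the convex program

$$\min_X\ \|X\|_*\quad\text{subject to}\quad\mathcal A[X]=b.\tag{1}$$

The difficulty is the running time, since the adversary can make $\mathcal A$ arbitrarily ill-conditioned. Gao and Cheng handle it with three nested procedures. The innermost is a randomized weight oracle, analyzed through a matrix-exponential potential. We show that an elementary method for (1) already meets their bound.

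### 1.1 Our Contributions

- **Give a short proof.** The algorithm has one loop, and its analysis has five lemmas of a few lines each. The main theorem uses no outside results beyond standard linear algebra and its cost.
- **Strengthen the guarantee.** The algorithm is deterministic, and its time bound is never worse than that of [GC23]. The bound does not depend on the norms of the sensing matrices.

The Gaussian case reads as follows. Theorem 3.1 is the general statement.

**Theorem 1.1 (Semi-Random Matrix Sensing).** *There is an absolute constant $C$ with the following property. Let $d=\max(d_1,d_2)$, $\operatorname{rank}(X^*)\le r$ and $\|X^*\|_F\le\operatorname{poly}(d)$. Suppose that $m\ge Cdr$ of the $n$ sensing matrices, in unknown positions, have i.i.d. standard Gaussian entries, and that the others are arbitrary. With probability $1-e^{-\Omega(m)}$ over the Gaussian matrices, a deterministic algorithm finds $X$ with $\|X-X^*\|_F\le\epsilon$ in time $O(nd^{2\omega-2}+\frac{nd^3}{r}\log\frac d\epsilon)$.*

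### 1.2 Overview of Our Techniques

All our iterates lie in the affine space $\{X:\mathcal A[X]=b\}$. The error $V=X-X^*$ therefore lies in the kernel of $\mathcal A$, which the adversary can only shrink.

Sampling from the singular value decomposition (SVD) shows that every $V$ in the kernel satisfies $\|V\|_*\ge3\sqrt r\|V\|_F$. Adding a rank-$r$ matrix to $V$ loses at most $2\sqrt r\|V\|_F$ in the triangle inequality for the nuclear norm. Hence (1) is *sharp*: every feasible $X$ satisfies $\|X\|_*-\|X^*\|_*\ge\sqrt r\|X-X^*\|_F$. Subgradients of the nuclear norm have Frobenius norm at most $\sqrt d$, so one step shrinks our bound on the error by a factor $1-\Omega(r/d)$.

This plan may look too slow. It takes about $d/r$ steps to halve the error, and it projects exactly onto a system in $d^2$ unknowns. The bound of [GC23], in contrast, scales as $nd^\omega r\rho^2L^4$, where $L$ is the isometry constant and $\rho$ bounds the spectral norms of the $A_i$. However, **the hypotheses force $L\rho^2\ge d$**. This hidden factor of $d$ pays for both costs.

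### 1.3 Related Work

**Semi-random recovery:** Cheng and Ge [CG18] treated semi-random matrix completion by reweighting the input once. Kelner, Li, Liu, Sidford and Tian [KLL+23] introduced iterative reweighting for sparse vectors. Gao and Cheng [GC23] extended that method to matrix sensing. The model and the theorem reproved here are theirs.

**Subgradient methods:** Projected subgradient descent for (1) appears in [RFP10, Section 5.2]. Geometrically decreasing steps for sharp functions go back to Shor and Goffin [Gof77]. Lemma 4.3 is an instance of their argument.

**Sharpness in signal recovery:** The closest argument to ours is due to Roulet, Boumal and d'Aspremont [RBA20]. They derive sharpness from a comparison of norms on the kernel, and then restart a smoothed accelerated method that uses exact projections. Ding and Wang [DW23] derive sharpness of a penalized objective from RIP. They use restarted mirror descent to avoid the dimension factor of Euclidean subgradient steps. Kümmerle, Masak and Stöger [KMS26] prove linear rates for reweighted least squares under a null space property. Our proof needs no smoothing, acceleration, mirror map or restarts, because here the dimension factor is affordable.

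**Null space conditions:** Comparing norms on the kernel is a standard route to recovery, both for vectors [KT07] and for matrices [DF10]. We prove Lemma 4.1 by Maurey's empirical method, adapting the proof of Oliveira's transfer principle for sparse vectors [Oli13, Lemma 5.1]. Lemma 4.2 is a known consequence of Mirsky's inequality (see [OMFH11]), which we prove directly.

Thus the tools are known. Our contribution is to combine them with the cost comparison in Section 5, which shows that they give the full guarantee of [GC23].

## 2 Preliminaries

### 2.1 Notations

Let $d=\max(d_1,d_2)$ and $1\le r\le d$. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Recall that $\langle A,B\rangle\le\|A\|_2\|B\|_*$.

Given a compact SVD $X=\sum_j\sigma_ju_jv_j^\top$, let $\operatorname{sgn}(X)=\sum_ju_jv_j^\top$. Then

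$$\|\operatorname{sgn}(X)\|_2\le1,\qquad\|\operatorname{sgn}(X)\|_F^2\le d,\qquad\langle\operatorname{sgn}(X),X\rangle=\|X\|_*.\tag{2}$$

Let $\Pi$ be the orthogonal projection onto $\{X:\mathcal A[X]=b\}$. This affine space contains $X^*$, so for every $Y$,

$$\|\Pi(Y)-X^*\|_F\le\|Y-X^*\|_F.\tag{3}$$

Like [GC23], we count operations on real numbers and treat the SVD as a primitive. They charge $O(d^\omega)$ for an SVD, and the classical $O(d^3)$ is enough for us. Here $\omega\in(2,3]$ is any exponent such that $k\times k$ matrices can be multiplied in time $O(k^\omega)$, for example $2.373$. Logarithms in running times are taken to be at least $1$.

### 2.2 Definitions

**Definition 2.1 (wRIP Condition [GC23]).** For an integer $s\ge1$ and a real $L\ge1$, the operator $\mathcal A$ satisfies **$(s,L)$-wRIP** if there is a probability vector $w^*\in\mathbb R^n$ such that

$$\frac1L\|X\|_F^2\le\sum_{i=1}^nw_i^*\langle A_i,X\rangle^2\le L\|X\|_F^2\qquad\text{whenever }\operatorname{rank}(X)\le s.$$

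It satisfies **$(s,L,\rho)$-wRIP** if, in addition, $\|A_i\|_2\le\rho$ for all $i$.

The weights $w^*$ are unknown and appear only in the analysis.

## 3 Semi-Random Matrix Sensing

The whole algorithm is given below.

> **Algorithm 1:** ProjectedSubgradient$(\mathcal A,b,r,R_0,\epsilon)$
>
> 1. Prepare the projection $\Pi$ as in Lemma 5.1.
> 2. Set $X_0\leftarrow\Pi(0)$ and $T\leftarrow\max\{0,\lceil\frac{4d}r\ln\frac{R_0}\epsilon\rceil\}$.
> 3. For $t=0,\dots,T-1$, set
> $$X_{t+1}\leftarrow\Pi\Big(X_t-\frac{\sqrt r\,R_t}{2d}\operatorname{sgn}(X_t)\Big),\qquad R_{t+1}\leftarrow\Big(1-\frac r{4d}\Big)R_t.$$
> 4. Return $X_T$.

**Theorem 3.1 (Matrix Sensing under wRIP).** *Let $\operatorname{rank}(X^*)\le r$, $\|X^*\|_F\le R_0$ and $b=\mathcal A[X^*]$. Suppose $\mathcal A$ satisfies $(s,L)$-wRIP with $s\ge9L^2r$. For every $\epsilon>0$, Algorithm 1 returns $X$ with $\|X-X^*\|_F\le\epsilon$ in time*

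$$O\Big(nd^{2\omega-2}+\frac{nd^3}r\log\frac{R_0}\epsilon\Big).\tag{4}$$

*If also $\|A_i\|_2\le\rho$ for all $i$, then (4) is $O(nd^\omega\rho^2L\log\frac{R_0}\epsilon)$.*

For comparison, [GC23, Theorem 3.1] allows failure probability $\delta$ and takes time

$$O\Big(nd^\omega\operatorname{polylog}(d)\,\log\Big(\frac L\delta\log\frac{R_0}\epsilon\Big)\,r\rho^2L^4\log\frac{R_0}\epsilon\Big).$$

We obtain that guarantee with a different algorithm, and make no claim about the iterates of theirs.

**Remark (The rank parameter).** The statement in [GC23] uses the letter $r$ both for the rank of $X^*$ and for the rank in wRIP. Its proof (Lemma 5.1 and Appendix C there) uses wRIP at rank $12800\,(25L)^2K^2r$ with $K\ge1$. Our hypothesis $s\ge9L^2r$ is therefore weaker than the one used there. Some gap between the two ranks is necessary: Appendix C below shows that recovery can be impossible when $s=r$.

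*Proof of Theorem 1.1.* We use the standard Gaussian RIP bound [CP11, Theorem 2.3]. For a sufficiently large absolute constant $C'$, it says that $m\ge C'ds$ independent standard Gaussian matrices $G_i$ satisfy, with probability $1-e^{-\Omega(m)}$,

$$\tfrac12\|X\|_F^2\le\tfrac1m\textstyle\sum_i\langle G_i,X\rangle^2\le\tfrac32\|X\|_F^2\qquad\text{for all }X\text{ of rank at most }s.$$

Take $s=36r$, and let $w^*$ be uniform on the Gaussian matrices. Then $\mathcal A$ satisfies $(36r,2)$-wRIP, and Theorem 3.1 applies with $R_0=\operatorname{poly}(d)$. □

The proof of Theorem 3.1 has two parts:

- Section 4 shows that each step preserves the invariant $\|X_t-X^*\|_F\le R_t$ (Lemma 4.3).
- Section 5 bounds the cost of $\Pi$ (Lemma 5.1), and shows that $n\ge d$ and $L\rho^2\ge d$ (Lemma 5.2).

*Proof of Theorem 3.1.* Every iterate satisfies $\mathcal A[X_t]=b$. By (3), $\|X_0-X^*\|_F\le\|X^*\|_F\le R_0$. Lemma 4.3 and induction give

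$$\|X_T-X^*\|_F\le R_T\le R_0e^{-rT/(4d)}\le\epsilon.$$

By Lemma 5.1, the setup costs $O(nd^{2\omega-2})$. Each iteration takes one projection and one SVD, at cost $O(nd^2+d^3)$. This is $O(nd^2)$ because $n\ge d$, which proves (4).

Since $2\le\omega\le3$, both $2\omega-2$ and $3$ are at most $\omega+1$. So (4) is $O(nd^{\omega+1}\log\frac{R_0}\epsilon)$, and the last claim follows from $d\le L\rho^2$. □

## 4 Step for Shrinking the Error

This section analyzes one iteration. The proofs are in Appendix A. We begin with the only consequence of wRIP that correctness requires: matrices in the kernel have large nuclear norm.

**Lemma 4.1 (Norms on the Kernel).** *If $\mathcal A$ satisfies $(s,L)$-wRIP and $\mathcal A[V]=0$, then $\|V\|_*\ge\frac{\sqrt s}L\|V\|_F$.*

The next lemma limits how much of that norm a low-rank matrix can cancel.

**Lemma 4.2 (Low-Rank Perturbation).** *If $\operatorname{rank}(X^*)\le r$, then for every $V$,*
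$$\|X^*+V\|_*\ge\|X^*\|_*+\|V\|_*-2\sqrt r\,\|V\|_F.$$

Together, these lemmas show that $\operatorname{sgn}(X)$ is positively correlated with the error $X-X^*$. A short step against it therefore makes progress.

**Lemma 4.3 (One Step of Algorithm 1).** *Under the hypotheses of Theorem 3.1, suppose $\mathcal A[X]=b$ and $\|X-X^*\|_F\le R$. Let $\eta=\frac{\sqrt rR}{2d}$ and $X^+=\Pi(X-\eta\operatorname{sgn}(X))$. Then $\|X^+-X^*\|_F\le(1-\frac r{4d})R$.*

## 5 Subroutine for Projecting onto the Constraints

We compute $\Pi$ by elimination, whose operation count does not depend on the conditioning of $\mathcal A$. The proofs for this section are in Appendix B.

**Lemma 5.1 (Projection Running Time).** *After $O(nd^{2\omega-2})$ preprocessing time, $\Pi$ can be applied to any matrix in time $O(nd^2)$.*

The last lemma lets us compare these costs with the bound of [GC23].

**Lemma 5.2 (Size of the Parameters).** *If $\mathcal A$ satisfies $(s,L)$-wRIP, then $n\ge d$ and $L\max_i\|A_i\|_2^2\ge d$.*

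## 6 Conclusion and Future Work

The recovery guarantee of [GC23] follows from one Gaussian elimination and a projected subgradient loop. Exact projection makes the algorithm depend only on the solution set of $\mathcal A[X]=b$, so the hidden weights never have to be found.

The argument relies on Lemma 5.2, which is specific to matrices. It does not reproduce the nearly-linear time of [KLL+23] for sparse vectors, and it does not address finite precision. A natural next question is whether semi-random matrix sensing can be solved in time $\widetilde O(nd^2)$, nearly linear in the size of the input.

## References

[BH74] J. R. Bunch and J. E. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Mathematics of Computation*, 28:231–236, 1974.

[CG18] Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. In *COLT*, 2018.

[CP11] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4):2342–2359, 2011.

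[DF10] K. Dvijotham and M. Fazel. A nullspace analysis of the nuclear norm heuristic for rank minimization. In *ICASSP*, 2010.

[DW23] L. Ding and A. L. Wang. Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery. arXiv:2307.06873, 2023.

[GC23] X. Gao and Y. Cheng. Robust matrix sensing in the semi-random model. In *NeurIPS*, 2023.

[Gof77] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 13:329–347, 1977.

[IMH82] O. H. Ibarra, S. Moran, and R. Hui. A generalization of the fast LUP matrix decomposition algorithm and applications. *Journal of Algorithms*, 3(1):45–56, 1982.

[KLL+23] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Semi-random sparse recovery in nearly-linear time. In *COLT*, 2023.

[KMS26] C. Kümmerle, T. Masak, and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.

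[KT07] B. S. Kashin and V. N. Temlyakov. A remark on compressed sensing. *Mathematical Notes*, 82:748–755, 2007.

[Oli13] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

[OMFH11] S. Oymak, K. Mohan, M. Fazel, and B. Hassibi. A simplified approach to recovery conditions for low rank matrices. In *ISIT*, 2011.

[RBA20] V. Roulet, N. Boumal, and A. d'Aspremont. Computational complexity versus statistical performance on sparse recovery problems. *Information and Inference*, 9(1):1–32, 2020.

[RFP10] B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3):471–501, 2010.

## A Omitted Proofs from Section 4

*Proof of Lemma 4.1.* We may assume $V\ne0$ and scale so that $\|V\|_*=1$. Take an SVD $V=\sum_j\sigma_ju_jv_j^\top$, and let the random matrix $Z$ equal $u_jv_j^\top$ with probability $\sigma_j$. Then $Z$ has rank one, $\|Z\|_F=1$ and $\mathbb EZ=V$.

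Let $W$ be the average of $s$ independent copies of $Z$, so $\operatorname{rank}(W)\le s$ and $\mathbb EW=V$. Each $\langle A_i,Z\rangle$ has mean $\langle A_i,V\rangle=0$, and hence $\mathbb E\langle A_i,W\rangle^2=\frac1s\mathbb E\langle A_i,Z\rangle^2$. Jensen's inequality, the lower wRIP bound for $W$, and the upper wRIP bound for $Z$ give

$$\|V\|_F^2\le\mathbb E\|W\|_F^2\le L\,\mathbb E\sum_iw_i^*\langle A_i,W\rangle^2=\frac Ls\,\mathbb E\sum_iw_i^*\langle A_i,Z\rangle^2\le\frac{L^2}s.\qquad\square$$

*Proof of Lemma 4.2.* Pad with zeros so that the matrices are square. A full SVD of $V$ gives an orthogonal $Q$ with $\langle Q,V\rangle=\|V\|_*$. Write an SVD $X^*=\sum_{j\le r}\sigma_ju_jv_j^\top$.

As in Householder's QR factorization, some product $H$ of at most $r$ reflections sends $Qv_j$ to $u_j$ for all $j\le r$. Indeed, once the first $j-1$ vectors are in place, the current image $x$ of $Qv_j$ and the target $u_j$ are unit vectors orthogonal to $u_1,\dots,u_{j-1}$. If they differ, the reflection with normal $x-u_j$ exchanges them and fixes the earlier vectors.

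Thus $\langle HQ,X^*\rangle=\|X^*\|_*$. The matrix $(H-I)Q$ has rank at most $r$ and spectral norm at most $2$, so its Frobenius norm is at most $2\sqrt r$. Since $HQ$ is orthogonal,

$$\begin{aligned}\|X^*+V\|_*&\ge\langle HQ,X^*+V\rangle\\&=\|X^*\|_*+\|V\|_*+\langle(H-I)Q,V\rangle\\&\ge\|X^*\|_*+\|V\|_*-2\sqrt r\,\|V\|_F.\qquad\square\end{aligned}$$

*Proof of Lemma 4.3.* Let $V=X-X^*$ and $S=\operatorname{sgn}(X)$. Since $\mathcal A[V]=0$ and $s\ge9L^2r$, Lemma 4.1 gives $\|V\|_*\ge3\sqrt r\|V\|_F$. By (2) and Lemma 4.2,

$$\langle S,V\rangle\ge\|X\|_*-\|X^*\|_*\ge\sqrt r\,\|V\|_F.$$

Put $\gamma=r/d\le1$. Using (3), $\|S\|_F^2\le d$ and $\|V\|_F\le R$, we obtain

$$\begin{aligned}\|X^+-X^*\|_F^2\le\|V-\eta S\|_F^2&\le\|V\|_F^2-\gamma R\|V\|_F+\tfrac\gamma4R^2\\&\le(1-\gamma)\|V\|_F^2+\tfrac\gamma4R^2\\&\le\big(1-\tfrac{3\gamma}4\big)R^2\le\big(1-\tfrac\gamma4\big)^2R^2.\qquad\square\end{aligned}$$

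## B Omitted Proofs from Section 5

We use two standard costs of deterministic fast Gaussian elimination:

- For a $p\times q$ matrix with $p\le q$, maximal linearly independent sets of rows and of columns can be found in time $O(qp^{\omega-1})$ [IMH82].
- A nonsingular $k\times k$ matrix can be inverted in time $O(k^\omega)$ [BH74].

*Proof of Lemma 5.1.* Regard $\mathcal A$ as an $n\times N$ matrix, where $N=d_1d_2\le d^2$. Find a maximal independent set of its rows, working with the transpose if $n>N$. This takes time $O(nN\min(n,N)^{\omega-2})\le O(nN^{\omega-1})$.

Let $B\in\mathbb R^{k\times N}$ consist of these rows, so $k\le\min(n,N)$, and let $c$ consist of the corresponding entries of $b$. The full system is consistent, so it is equivalent to $Bx=c$. Therefore

$$\Pi(x)=x-B^\top(BB^\top)^{-1}(Bx-c).$$

Computing $(BB^\top)^{-1}$ takes $\lceil N/k\rceil$ products of $k\times k$ matrices and one inversion. The cost is $O(Nk^{\omega-1})\le O(nN^{\omega-1})\le O(nd^{2\omega-2})$. Each later use of $\Pi$ takes three matrix-vector products, at cost $O(kN)\le O(nd^2)$. □

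*Proof of Lemma 5.2.* Transposing if necessary, assume $d_2=d$. Let $a_i\in\mathbb R^d$ be the first row of $A_i$. The lower wRIP bound for the matrices $e_1x^\top$, $x\in\mathbb R^d$, says that

$$\sum_{i=1}^nw_i^*a_ia_i^\top\succeq\frac1LI_d.$$

Comparing ranks gives $n\ge d$. Comparing traces gives $d/L\le\sum_iw_i^*\|a_i\|_2^2\le\max_i\|A_i\|_2^2$. □

## C The Rank Parameter in the wRIP Condition

This example supports the remark after Theorem 3.1 and is not used in the proof.

Let $d_1=d_2=2r$ and $n=4r^2-1$. Let $A_1,\dots,A_n$ be $\sqrt n$ times an orthonormal basis of the trace-zero matrices. Then

$$\frac1n\sum_{i=1}^n\langle A_i,X\rangle^2=\|X\|_F^2-\frac{(\operatorname{tr}X)^2}{2r}.$$

If $\operatorname{rank}(X)\le r$, then $(\operatorname{tr}X)^2\le\|X\|_*^2\le r\|X\|_F^2$. So $\mathcal A$ satisfies $(r,2,\sqrt n)$-wRIP with uniform weights.

However, the rank-$r$ matrices $\operatorname{diag}(I_r,0)$ and $\operatorname{diag}(0,-I_r)$ differ by the identity, so they have the same measurements. No algorithm can distinguish them. Hence wRIP must in general be assumed at a rank larger than $r$, as it is in Theorem 3.1 and in the proof of [GC23].
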